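\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{relemma}{Lemma 1}
\newtheorem*{remain}{Theorem 2}
\newtheorem*{retoken}{Theorem 3}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{Over-smoothing in BERT from the Perspective of a Single Lipschitz Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Token representations in deep Transformers tend to become alike. \citet{shi} quantify this for BERT: one block multiplies the distance to the subspace of identical tokens by at most $v=(1+s^2)(1+\sqrt{\lambda}hs)/(\sigma_1\sigma_2)$. Their proof follows this distance through every operation of the block, using four auxiliary inequalities. We give a proof that needs none of them. Once the token average of the attention output is moved into the bias, the block becomes a $v$-Lipschitz map that preserves the subspace, and the theorem follows from the definition of distance. The same argument covers token-wise layer normalization, which the original proof does not treat. In that setting an example shows that $v$ is attained.
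\end{abstract}

\section{Introduction}
Transformer encoders \citep{vaswani} such as BERT \citep{devlin} repeatedly mix tokens by self-attention. As in graph neural networks, repeated mixing can make the representations hard to tell apart. This effect is known as over-smoothing, token uniformity or rank collapse \citep{dong}.

The main theorem of \citet[Theorem~2]{shi} gives a sufficient condition for over-smoothing in a complete BERT block, including its residual connections, feed-forward layer and two normalizations. Its proof rests on four inequalities for the distance to the subspace of identical tokens. Those for weight matrices, ReLU and sums are quoted from the graph literature. The one for attention is obtained from a trace computation and two eigendecompositions. Both sublayers are then expanded and estimated term by term.

In this paper, we avoid measuring this distance anywhere inside the block. A $v$-Lipschitz map that sends a set into itself multiplies the distance to that set by at most $v$. It is therefore enough to write down one such map that takes the given input to the given output.

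Our contributions are the following. (\emph{i})~We construct this map by moving one term of self-attention into the bias. (\emph{ii})~We deduce the theorem of Shi et al., with the same constant and no further assumption. (\emph{iii})~We extend it to token-wise layer normalization and give a case of equality.

\section{Related Work}
\subsection{Transformer Block and Normalization}\label{sec:block}
Tokens and biases are row vectors, and a map on row vectors acts on a matrix row by row. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the largest singular value. Let $\one\in\R^n$ be the all-ones column and $P=I-\one\one^\top/n$.

A block with $h$ heads takes $H_l\in\R^{n\times d}$ to $H_{l+1}$ by
\begin{equation}\label{eq:block}
Z=H_l+\sum_{k=1}^h\hat A_kH_lW_k^{VO}+\one b,
\qquad H_{l+1}=(N_2\circ g\circ N_1)(Z),
\end{equation}
where $g(x)=x+\mathrm{ReLU}(xW_1+b_1)W_2+b_2$. The attention matrices $\hat A_k$ are computed from $H_l$ by a row-wise softmax, so $\hat A_k\one=\one$. Like \citet{dong}, \citet[Appendix~A]{shi} express the two normalizations as
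\begin{equation}\label{eq:affine}
N_j(x)=(x-c_j)D_j^{-1},\qquad j=1,2,
\end{equation}
where $D_j$ is a diagonal matrix of standard deviations with smallest diagonal entry $\sigma_j>0$. The statistics $c_j,D_j$ may depend on $H_l$, but all tokens share them.

Throughout, $s$ is an upper bound on the singular values of $W_1$, $W_2$ and all $W_k^{VO}$, and $\lambda$ is the largest eigenvalue among the matrices $\hat A_k^\top P\hat A_k$.\footnote{Our $P$ is the matrix $I-ee^\top$ of \citet{shi}, with $e=n^{-1/2}\one$ as specified in their Appendix~A.} We put
\[
v=\frac{(1+s^2)(1+\sqrt{\lambda}\,hs)}{\sigma_1\sigma_2}.
\]

\subsection{Over-smoothing Bounds}
The distance-to-subspace analysis comes from work on graph convolutional networks \citep{oono,huang}. \citet{cai} simplify the graph case with the Dirichlet energy. \citet{arroyo} use Lipschitz constants of whole layers to prove collapse to a fixed point.

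For Transformers, \citet{pangu} reuse the four inequalities of Shi et al., allowing any Lipschitz activation. The two works closest to ours have short treatments of individual modules. \citet[Section~2.2]{yu} bound the effect of an attention matrix by $\|P\hat A\|_2$. \citet[Proposition~6]{anti} handle the feed-forward layer through its Lipschitz constant and a comparison with the mean token, in a bound with a different attention factor and no normalization factors. We use the same norm and the same kind of comparison. The difference is that we compare only once, for the whole block, so that separate distance estimates for heads, sums and residual connections are not needed.

Holding attention matrices fixed is a familiar device \citep{elhage,barbero}. \citet{ali} center attention as a change of architecture, whereas our centering leaves the output unchanged. Token-wise normalization is studied in connection with rank collapse by \citet{wu}. Its description as centering followed by rescaling onto a sphere appears in \citet{brody}, and bounds on its Jacobian by the inverse standard deviation appear, for example, in \citet{emadi}.

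\section{Is $v$ a Lipschitz Constant of the Block?}\label{sec:map}
In general it is not, even if the attention matrices and the statistics are held fixed. Take one head with $\hat A_1=\one\one^\top/n$ and $W_1^{VO}=sI$, and let $W_1=0$, $W_2=0$ and $D_1=D_2=I$. Then $\lambda=0$ and $v=1+s^2$. However, adding $y$ to every input token adds $(1+s)y$ to every output token, and $1+s>v$ for $0<s<1$.

The excess comes from the part of the attention output that all tokens share. For a given input, this part can be regarded as a bias. Fix $H_l$, keep $\hat A_k,c_j,D_j$ at the values they take on $H_l$, and set
\[
b'=b+\frac1n\one^\top\sum_{k=1}^h\hat A_kH_lW_k^{VO}.
\]
We define the \emph{centered block} $F$ on all of $\R^{n\times d}$ by
\begin{equation}\label{eq:F}
F=N_2\circ g\circ N_1\circ T,\qquad
T(X)=X+\sum_{k=1}^hP\hat A_kXW_k^{VO}+\one b'.
\end{equation}

\section{Over-smoothing in BERT}
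We first state the bound in the original setting, then extend it and check that it is tight.

\subsection{Theoretical Analysis}
\begin{definition}
Let $\M=\{\one y: y\in\R^{1\times d}\}$ be the space of matrices whose rows all coincide, and let $d_\M(H)=\min_{Y\in\M}\|H-Y\|$.
\end{definition}

\begin{lemma}\label{lem:F}
The centered block $F$ sends $H_l$ to $H_{l+1}$, maps $\M$ into $\M$, and is $v$-Lipschitz.
\end{lemma}

Applying $F$ to $H_l$ and to its nearest point in $\M$ gives the main theorem.

\begin{theorem}[\citealp{shi}]\label{thm:main}
Every block \eqref{eq:block} with normalizations \eqref{eq:affine} satisfies
\[
d_\M(H_{l+1})\le v\,d_\M(H_l).
\]
\end{theorem}

Appendix~\ref{app:proof} contains the full proofs. If $v\le v_0<1$ in every block of a stack, then $d_\M(H_L)\le v_0^L\,d_\M(H_0)$, so the tokens merge at a geometric rate.

\medskip\noindent\textbf{Remark}\quad
The map $F$ depends on $H_l$, as does $v$. This causes no difficulty, because we never claim that $F(Y)$ is the output of the network on another input $Y$. We only need it to be a point of $\M$ close to $H_{l+1}$.

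\subsection{Shared Statistics vs Token-wise Statistics}
In an implemented BERT model, layer normalization \citep{ba} divides each token by its own standard deviation:
\begin{equation}\label{eq:token}
N_j(x)=\gamma_j\odot\frac{\tilde x}{\sigma(x)}+\beta_j,
\qquad \sigma(x)=\sqrt{\|\tilde x\|^2/d+\varepsilon}.
\end{equation}
Here $\tilde x$ is $x$ with its coordinate mean subtracted, $\varepsilon\ge0$, and $\gamma_j,\beta_j$ are the learned gain and shift. This map is nonlinear and is not of the form \eqref{eq:affine}. Our proof still applies after the denominator is clipped from below.

\begin{theorem}\label{thm:token}
Consider a block \eqref{eq:block} with normalizations \eqref{eq:token}, and let $\sigma_j>0$ be the least value of $\sigma(x)$ over the $n$ tokens entering $N_j$. Then
\[
d_\M(H_{l+1})\le\|\gamma_1\|_\infty\|\gamma_2\|_\infty\,v\,d_\M(H_l).
\]
\end{theorem}

For unit gains the constant is again $v$. Other gains have to enter the bound, since rescaling $\gamma_2$ rescales the left side without changing $v$.

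\subsection{Verification of Tightness}
Take $n=2$, $d\ge3$, unit gains and $\beta_1=\beta_2=b=0$. Let $p,q$ be orthogonal rows with coordinate mean zero and $\|q\|=1$, and let the input tokens be $p\pm q$.

In each head, let the query and key matrices have first column $tq^\top$ and zeros elsewhere, and let $W_k^{VO}=sq^\top q$. The attention scores are $t^2$ on the diagonal and $-t^2$ off it. Hence $\hat A_k=\one\one^\top/2+\tanh(t^2)P$ and $\sqrt\lambda=\tanh(t^2)$, and the rows of $Z$ are $p\pm(1+\sqrt\lambda hs)q$.

Let $W_1$ have first column $sq^\top$ and $W_2$ have first row $sq$, with zeros elsewhere. Choose $b_1$ so large that all ReLU inputs are positive, and put $b_2=-b_1W_2$. Then $g(x)=x+s^2xq^\top q$ on both tokens. At each normalization the two tokens have mean zero and equal norm, so both are divided by $\sigma_j$. The output tokens are therefore $p/(\sigma_1\sigma_2)\pm vq$, and Theorem~\ref{thm:token} holds with equality. This works for every $h\ge1$, $s>0$ and $\lambda\in[0,1)$.

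\section{Conclusion}
The over-smoothing rate of \citet{shi} is a Lipschitz constant of the block, once attention is held fixed and its token average is treated as a bias. This observation replaces their four distance inequalities by a comparison of two points. It also gives the bound for token-wise layer normalization, where the constant is attained.

\appendix
\section{Proof}\label{app:proof}

\begin{relemma}
The centered block $F$ of \eqref{eq:F} sends $H_l$ to $H_{l+1}$, maps $\M$ into $\M$, and is $v$-Lipschitz.
\end{relemma}
\begin{proof}
Since $P+\one\one^\top/n=I$, we have $T(H_l)=Z$, and so $F(H_l)=H_{l+1}$.

Since $P\hat A_k\one=P\one=0$, we have $T(\one y)=\one(y+b')$. The other three maps act row by row, so they keep equal rows equal.

Since $(P\hat A_k)^\top(P\hat A_k)=\hat A_k^\top P\hat A_k$, we have $\|P\hat A_k\|_2\le\sqrt\lambda$. By $\|BXW\|\le\|B\|_2\|X\|\|W\|_2$ and the fact that ReLU is $1$-Lipschitz, the maps $T,N_1,g,N_2$ are Lipschitz with respective constants
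\[
1+\sqrt\lambda\,hs,\qquad 1/\sigma_1,\qquad 1+s^2,\qquad 1/\sigma_2.
\]
Their product is $v$.
\end{proof}

\begin{remain}
Every block \eqref{eq:block} with normalizations \eqref{eq:affine} satisfies $d_\M(H_{l+1})\le v\,d_\M(H_l)$.
\end{remain}
\begin{proof}
Let $Y$ be the point of $\M$ nearest to $H_l$. Then $F(Y)\in\M$, so
\[
d_\M(H_{l+1})\le\|F(H_l)-F(Y)\|\le v\,\|H_l-Y\|=v\,d_\M(H_l).\qedhere
\]
\end{proof}

\noindent\textbf{Discussion}\quad
The proof of the theorem of Shi et al.\ is now complete, and it has used nothing about $d_\M$ beyond its definition. Softmax entered only through $\hat A_k\one=\one$, so masked attention is covered too. Replacing ReLU by a $K$-Lipschitz activation changes $1+s^2$ to $1+Ks^2$. What follows is needed only for the extension.

\begin{retoken}
With normalizations \eqref{eq:token}, and with $\sigma_j>0$ the least standard deviation of a token entering $N_j$, we have $d_\M(H_{l+1})\le\|\gamma_1\|_\infty\|\gamma_2\|_\infty\,v\,d_\M(H_l)$.
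\end{retoken}
\begin{proof}
In \eqref{eq:F}, replace $N_j$ by the map $x\mapsto\gamma_j\odot C_j(x)+\beta_j$, where
\[
C_j(x)=\frac{\tilde x}{\max\{\sigma(x),\sigma_j\}}.
\]
This map acts row by row and agrees with $N_j$ on every token that enters $N_j$ in \eqref{eq:block}. Thus $F(H_l)=H_{l+1}$ and $F(\M)\subseteq\M$ still hold. A Lipschitz bound for rows passes to matrices by summing squares. The preceding proofs therefore apply once we show that $C_j$ is $1/\sigma_j$-Lipschitz.

Let $\Pi(u)=u/\max\{1,\|u\|/\sqrt d\}$ be the projection of $\R^{d+1}$ onto the ball of radius $\sqrt d$, and put $u(x)=(\tilde x,\sqrt{d\varepsilon})/\sigma_j$. Since $\|u(x)\|/\sqrt d=\sigma(x)/\sigma_j$, the first $d$ coordinates of $\Pi(u(x))$ are $C_j(x)$. The map $x\mapsto u(x)$ is $1/\sigma_j$-Lipschitz, because $x\mapsto\tilde x$ is an orthogonal projection.

It remains to recall the classical proof that $\Pi$ is $1$-Lipschitz. For any $u$ and any $w$ in the ball, $\langle u-\Pi u,\,w-\Pi u\rangle\le0$. Indeed, either $u=\Pi u$, or $u-\Pi u$ is a positive multiple of $\Pi u$ and $\langle\Pi u,w\rangle\le d=\|\Pi u\|^2$. Take $w=\Pi u'$ and add the same inequality with $u$ and $u'$ exchanged. This gives
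\[
\|\Pi u-\Pi u'\|^2\le\langle u-u',\,\Pi u-\Pi u'\rangle\le\|u-u'\|\,\|\Pi u-\Pi u'\|.\qedhere
\]
\end{proof}

\end{document}
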